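# Learning equilibria from experts with memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for Multi-Agent Imitation Learning (MAIL) assume Markov experts, which excludes equilibria sustained by remembering past play. We determine when an equilibrium can be learned, without rewards, from experts with hidden memory. For Nash experts, one bit of memory forces $2^{\Omega(H)}$ queries, even in a two-state zero-sum game of horizon $H$. Our main result removes this barrier whenever each expert still best responds after its own deviations. Every subgame-perfect equilibrium has this property, and every Nash equilibrium has a strategically equivalent version that does. For such experts with $M$ memory states, $\mathrm{poly}(S,A,H,M)/\varepsilon^2$ episodes suffice, up to logarithms, in general-sum games with unknown dynamics. This holds even though cloning the expert remains exponentially hard. The rate in $\varepsilon$ is optimal, and polynomial dependence on $M$ is necessary. For subgame-perfect experts, polynomial running time is impossible under a cryptographic assumption, but becomes possible if episodes can be restarted or the game is zero-sum.

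## 1 Introduction

An agent trained on demonstrations is deployed among other agents, who may search for its weak spots. MAIL therefore asks for a policy profile with a small *Nash gap*, learned from equilibrium experts without observing rewards. Freihaut et al. (2025b) showed that a fixed dataset is not enough in general, and that their interactive algorithm MAIL-WARM attains the optimal $\varepsilon^{-2}$ rate. Viano et al. (2026) extended this to linear Markov games. Both works freeze an expert, explore the MDP it induces, and clone the expert wherever a deviation can lead.

This plan needs Markov experts. With a single agent the restriction is mild, since a Markov policy can reproduce the value of any policy. In games it is severe. In the discounted repeated prisoner's dilemma, the only Markov equilibrium is permanent defection. Even in a zero-sum game, an optimal player may relax after an opponent's blunder, and reward-free exploration blunders all the time.

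With memory, cloning becomes infeasible. One hidden bit lets an expert react to a single action sequence among exponentially many, and an exploiter may play exactly that sequence.

> **Question 1.** *Can an equilibrium be learned from an expert that cannot be cloned?*

> **Question 2.** *Which property of the expert replaces the Markov assumption, and what does memory cost?*

Our contributions answer both questions.

1. We show that the Nash property is not enough: one bit of memory makes every algorithm exponentially expensive.
2. We introduce *recovering* equilibria and an algorithm, MAIL-HAND, that learns from them at the optimal $\varepsilon^{-2}$ rate. It deviates for a while and then hands control back to the *deviator's own expert*. With known dynamics, the analysis extends to general policy classes in arbitrarily large games, without any coverage assumption.
3. We show that $\Omega(M/\varepsilon^2)$ queries are necessary, even for subgame-perfect experts. Dependence on memory disappears when the expert is subgame perfect and the game is also zero-sum.
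4. For subgame-perfect experts, we rule out polynomial-time learning under a cryptographic assumption. With restarts, we give a polynomial-time algorithm that is optimal in both $M$ and $\varepsilon$.

**Table 1.** Expert queries, omitting logarithms and polynomial factors in $S,A,H$. Previous guarantees concern $M=1$.

| Expert | Memory $M$ | Unrestricted memory |
|---|---|---|
| Nash | $2^{\Omega(H)}$ already for $M=2$, zero-sum | $2^{\Omega(H)}$ |
| Recovering | between $M/\varepsilon^2$ and $M^2/\varepsilon^2$ | $2^{\Omega(H)}$, even zero-sum |
| Subgame perfect, general-sum | as above; $M/\varepsilon^2$ with restarts | $2^{\Omega(H)}$ |
| Subgame perfect, zero-sum | $1/\varepsilon^2$ | $1/\varepsilon^2$ |

Appendix A discusses related work and the techniques we borrow.

## 2 Preliminaries

**Markov games.** There are $n$ players, a horizon $H$, and $S$ states. Player $i$ has a finite action set $\mathcal A_i$ with at least two elements. We write $A=\prod_i|\mathcal A_i|$ for the number of *joint* actions, so $\sum_i|\mathcal A_i|\le A$. The transitions are $P_h(\cdot|s,a)$ and the rewards are $r_{i,h}(s,a)\in[-1,1]$. The initial state $s_1$ is fixed; a random one costs one extra stage.

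A history is a sequence $x_h=(s_1,a_1,\dots,a_{h-1},s_h)$. It is *feasible* if all its transitions have positive probability. A profile $\pi$ gives each player a distribution $\pi_i(\cdot|x)$ at every history, and players randomize independently.

A *model* is a pair $\omega=(P,\pi)$, with trajectory law $\mathbb P^\omega$. Let $V_i^\omega(x;r)$ be the expected remaining reward of player $i$ when $\omega$ is run from $x$. Let $Q_i^\omega(x,b;r)$ be the same quantity when player $i$ first plays $b$. Both are defined at all histories. The *one-shot gain* of a triple $z=(i,x,b)$ is
$$G^\omega(z;r)=Q_i^\omega(x,b;r)-V_i^\omega(x;r)\in[-2H,2H].$$
For any history-dependent policy $\mu$ of player $i$, telescoping gives the performance difference identity
$$V_i^{P,(\mu,\pi_{-i})}(s_1;r)-V_i^{P,\pi}(s_1;r)=\sum_{h=1}^H\mathbb E^{P,(\mu,\pi_{-i})}\big[G^{P,\pi}(i,x_h,a_{h,i};r)\big].\tag{1}$$
The Nash gap $\mathrm{Gap}(\pi)$ is the maximum of the left side over $i$ and $\mu$. A deterministic $\mu$ attains it.

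**Memory.** A profile has *memory $M$* if there is an update rule
$$m_1=1,\qquad m_{h+1}=\phi_h(m_h,s_h,a_h,s_{h+1})\in[M],$$
such that every $\pi_i(\cdot|x_h)$ depends only on $(h,s_h,m_h)$. Markov profiles have $M=1$. The learner knows $M$, but sees neither $\phi$ nor $m_h$.

**Definition 2.1 (Recovering equilibrium).** A history is *$i$-reachable* if it has positive probability under $(\mu,\pi_{-i})$ for some $\mu$. The *defect* of $\pi$ is
$$\kappa=\max\{G^{P,\pi}(i,x,b;r):\ i\in[n],\ x\text{ is }i\text{-reachable},\ b\in\mathcal A_i\}\ge0 .$$
The profile is *recovering* if $\kappa=0$. It is *(subgame) perfect* if all one-shot gains at all feasible histories are nonpositive.

Perfect profiles are recovering, and recovering profiles are Nash by (1). Recovery does not require threats to be credible. In fact, it excludes no equilibrium outcome.

**Lemma 2.1.** *Every Nash equilibrium with memory $M$ can be made recovering, with memory $(n+1)M$, by changing each player's policy only after that player has taken an action of probability zero.*

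*Proof.* Record the first player $i$ to take such an action, breaking ties arbitrarily. From then on, let that player act optimally in the MDP on pairs $(s,m)$ induced by $\pi_{-i}$.

Under deviations of player $i$, the other players behave as before. An $i$-reachable history either has $i$ recorded or lies on the equilibrium path. Player $i$'s continuation is optimal by construction in the first case, and by the Nash property in the second. ∎

This modification depends on the rewards, so the learner cannot perform it. Recovery is a requirement on the demonstrator: it must give good advice after its earlier advice was ignored.

## 3 Setting and Main Results

An *instance* is $\theta=(P,\pi^E,r)$, and $\kappa(\theta)$ is the defect of its expert $\pi^E$. We also use $\theta$ for the model $(P,\pi^E)$. Rewards are never observed.

- In **interactive** MAIL, as in Freihaut et al. (2025b), the learner runs episodes from $s_1$ and chooses the actions. At the current history $x$, it may query a sample of $\pi^E(\cdot|x)$.
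- With **restarts**, it may also reset the game and the experts to any history it has visited.

### 3.1 Main result in interactive MAIL

Let $\mathcal R$ be a known set containing $r$, by default the set of all rewards. The *type* of a triple $z$ in the model $\omega$ is the function $G^\omega(z;\cdot)$ on $\mathcal R$. A profile with memory $M$ has at most $SM\sum_i|\mathcal A_i|\le SAM$ types at each stage.

**Theorem 3.1.** *After $T$ interactive episodes with $H$ queries each, MAIL-HAND returns a profile $\hat\pi$ with*
$$\mathbb E\Big[\mathrm{Gap}(\hat\pi)+H\,\mathrm{TV}\big(\mathbb P^{P,\hat\pi},\mathbb P^{P,\pi^E}\big)\Big]\le H\kappa(\theta)+\varepsilon_T$$
*in each of the following cases.*

*(a) The dynamics are unknown and $\pi^E$ has memory $M$. Then*
$$\varepsilon_T=140\sqrt{\frac{nH^6S^3A^2M^2\log(M(T+1))}{T}} .$$

*(b) The dynamics are known, and $\pi^E$ belongs to a known finite class $\Pi$, with $|\Pi|\ge 2$, whose members each have at most $K$ types per stage. Then*
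$$\varepsilon_T=70\sqrt{\frac{nH^5K\log|\Pi|}{T}} .$$

For recovering experts, part (a) gives an expected gap of $\varepsilon$ after $\widetilde O(nH^6S^3A^2M^2/\varepsilon^2)$ episodes. The exponents of $H$, $S$ and $\varepsilon$ are those of MAIL-WARM. The total variation term ensures that the output also reproduces the expert's outcome, so a cooperative equilibrium stays cooperative. Part (b) does not depend on $S$, $A$, the size of $\mathcal R$, or any concentrability coefficient.

The algorithm need not know $\kappa$. This also covers games with discount factor $\gamma$, since truncation at stage $H$ changes gains and gaps by at most $2\gamma^H/(1-\gamma)$.

### 3.2 Statistical limits

**Theorem 3.2.** *Let $\varepsilon\le1/64$ and $H\ge4$. Consider two-player games with two states, three actions per player, and known deterministic dynamics. Suppose an algorithm makes at most $N$ queries, at arbitrary histories, and guarantees $\mathbb E\,\mathrm{Gap}(\hat\pi)\le\varepsilon$.*

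*(a) If it does so for all zero-sum Nash experts with memory $2$, then $N\ge2^{H-17}/\varepsilon^2$.*

*(b) Let $4\le M\le2^{H/2-1}$. If it does so for all zero-sum recovering experts with memory $M$, or for all general-sum perfect experts with memory $M$, then $N\ge2^{-16}M/\varepsilon^2$.*

Thus neither recovery nor bounded memory can be dropped from Theorem 3.1(a). The combination that Theorem 3.2 leaves out is easy.

**Proposition 3.3.** *In a two-player zero-sum game with a perfect expert of arbitrary memory, a polynomial-time interactive algorithm returns a Markov profile with gap at most $\varepsilon$, with probability $1-\delta$, after $\widetilde O(H^5S^2/\varepsilon^2+H^7S^4A/\varepsilon)$ episodes.*

### 3.3 Computation

MAIL-HAND is not computationally efficient. This is unavoidable under the following assumption.

**Assumption 3.1.** There is a keyed family of functions $F:\{0,1\}^d\to\{0,1\}$ with two properties.

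1. Each function can be evaluated in one left-to-right pass with $\mathrm{poly}(d)$ memory states.
2. For a random key and uniform inputs $u$, no polynomial-time algorithm distinguishes samples $(u,F(u))$ from samples with independent uniform labels with non-negligible advantage.

The weak pseudorandom function candidate $\mathbf 1\{\langle \mathrm{key},u\rangle\bmod 6\ge3\}$ of Boneh et al. (2018) uses six memory states.

**Theorem 3.4.** *Under Assumption 3.1, no interactive algorithm running in time $\mathrm{poly}(S,A,H,M,1/\varepsilon)$ outputs a sampling circuit for a profile of expected gap at most $\varepsilon$ for all two-player perfect experts with memory $M$. This holds even with known dynamics.*

**Theorem 3.5.** *With restarts, unknown dynamics, and a perfect expert with memory $M$, a polynomial-time algorithm returns a profile with memory $M+1$ and gap at most $\varepsilon$, with probability $1-\delta$, after $\widetilde O(H^5S^3A^2M/\varepsilon^2)$ rollouts.*

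By Theorem 3.2(b), the joint dependence on $M$ and $\varepsilon$ in Theorem 3.5 is optimal up to logarithms.

## 4 Lower bound

Fix $d\ge2$, a password $w\in\{\pm1\}^d$, a sign $\sigma\in\{\pm1\}$, and $\eta\in(0,1/2]$. Both players have actions $\{-1,0,1\}$. Outside the duel below, action $0$ is a copy of $+1$. The game has one live state and one absorbing state with zero reward. Its stages, with player 1's rewards, are as follows.

1. **Entry.** Player 1 either quits, which ends the game, or enters. The reward is $0$.
2. **Typing ($d$ stages).** Player 1 types $y_1,\dots,y_d$ and receives $-\mathbf 1\{y_j\ne w_j\}$ for each.
3. **Duel.** The players choose $(a,b)$, and player 1 receives $a(b-\sigma\eta)/2$. If $a\ne0$, the game ends.
4. **Refund ($d$ stages).** Player 2 types $v_1,\dots,v_d$, and player 1 receives $\mathbf 1\{v_j\ne w_j\}$ for each.

We call this the *long game*. The *short game* omits the refund.

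Expert 1 quits. If forced to enter, it types $+1$ throughout and plays $a=0$. Expert 2 plays $b\in\{\pm1\}$ with mean $\sigma\eta\,\mathbf 1\{y=w\}$, and then types $v=y$. All remaining expert actions equal $+1$. The profile has memory $2$ in the short game and $2^d$ in the long game.

Expert 2 defends properly only against flawless play, because any mistake costs player 1 more than the duel can win. The learner sees the proper defense only by guessing $w$, while the exploiter knows $w$. Appendix B gives the proof. The construction has two further consequences.

**Cloning is impossible.** With all rewards set to zero, the short-game expert is perfect and has memory $2$. The same argument shows that estimating its response to $w$ takes exponentially many queries. Hence Theorem 3.1 cannot be proved by bounding the cloning error along all best responses, as in Freihaut et al. (2025b).

**The deviator's expert must be queried.** In the short game, let expert 1 instead type $w$ and play $a=-\sigma$ after entry. This profile is recovering and still has memory $2$. An algorithm that never consults expert 1 after entry sees no change, so it remains subject to the exponential bound. MAIL-WARM is such an algorithm.

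## 5 Interactive MAIL algorithm

A *hand-over experiment* $e=(i,\mu,k)$ consists of a player $i$, a deterministic policy $\mu$, and a time $k\in\{0,\dots,H\}$. Player $i$ follows $\mu$ at stages $1,\dots,k$. Every other action follows the model's profile. Write $\mathbb P^{\omega,e}$ for the resulting trajectory law in model $\omega$. There are finitely many experiments.

Let $D^2(p,q)=\sum_\tau(\sqrt{p(\tau)}-\sqrt{q(\tau)})^2$ be the squared Hellinger distance. Let $\Theta$ be the set of instances allowed in the relevant case of Theorem 3.1. For $\theta=(P,\pi^E,r)$, define the loss
$$\ell_\theta(\bar\pi)=\mathrm{Gap}_{P,r}(\bar\pi)+H\,\mathrm{TV}\big(\mathbb P^{P,\bar\pi},\mathbb P^{\theta}\big)-H\kappa(\theta).$$

**Algorithm 1: MAIL-HAND** (input: $T$ and a weight $\beta>0$)

For $t=1,\dots,T$:

1. Form a model $\bar\omega_t=(\bar P_t,\bar\pi_t)$ from earlier episodes, using the predictors below.
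2. Compute a distribution $p_t$ over experiments that minimizes
$$\sup_{\theta\in\Theta}\Big\{\ell_\theta(\bar\pi_t)-\beta\,\mathbb E_{e\sim p}D^2\big(\mathbb P^{\theta,e},\mathbb P^{\bar\omega_t,e}\big)\Big\}.\tag{2}$$
3. Run $e_t\sim p_t$ with the real experts. At each stage, record every player's recommendation, including any that is overridden.

Return $\bar\pi_t$ for a uniformly random $t$.

**Predictors.** The *add-one rule* on an alphabet of size $q$ predicts a symbol with probability (its count $+1$)/(total count $+q$).

In case (a), $\bar P_t$ uses this rule at each $(h,s,a)$. For each stage $h$ and player $j$, every candidate update rule $\phi$ predicts the recommendation by the add-one rule within its own cell $(s_h,m_h)$. The profile $\bar\pi_t$ averages these predictions, weighting $\phi$ in proportion to the product of the probabilities it gave to earlier recommendations for $(h,j)$.

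In case (b), $\bar P_t=P$, and the members of $\Pi$ are averaged in the same way, separately for each $(h,j)$.

## 6 Analysis

We first bound the total prediction error on the experiments that are run. We then show that an exploitable prediction can always be exposed by a random hand-over experiment.

### 6.1 Step 1: Prediction error

**Lemma 6.1.** *For the true instance $\theta$,*
$$\sum_{t=1}^T\mathbb E\,D^2\big(\mathbb P^{\theta,e_t},\mathbb P^{\bar\omega_t,e_t}\big)\le L,$$
*where $L=2nH^2S^2AM\log(M(T+1))$ in case (a), and $L=nH\log|\Pi|$ in case (b).*

*Proof.* Bound $D^2$ by KL divergence and apply the chain rule, adding the nonnegative terms for overridden recommendations. Since $\bar\omega_t$ is fixed before episode $t$, the result is the expected excess log loss of all the predictors over the true kernels.

The add-one rule gives a sequence of length $N$ with counts $N_1,\dots,N_q$ the probability
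$$\binom{N+q-1}{q-1}^{-1}\binom{N}{N_1,\dots,N_q}^{-1}.$$
This is at least $(N+1)^{-q}$ times its probability under any i.i.d. law. So each cell contributes excess loss at most $q\log(T+1)$. Likelihood-weighted averaging adds at most the logarithm of the number of candidates, because the product of its predictions is the average of the candidates' products.

This proves case (b). In case (a) there are at most $M^{HS^2AM}$ update rules, so the total is at most
$$nH\cdot HS^2AM\log M+HSMA\log(T+1)+HS^2A\log(T+1)\le L.\qquad∎$$

### 6.2 Step 2: Exposing an exploitable imitation

The best deviation from $\bar\pi$ may use a history that the learner will never find. The learner can, however, guess an instance and try the best deviation for that guess. If the real expert behaves as predicted on these trials, the predicted one-shot gains must cluster around its $K$ types. So the gains at the true deviation are typically close to gains that also occur at many wrong guesses. At those histories the prediction is accurate, and recovery says that the real expert has nothing to gain. The next proposition makes this precise.

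**Proposition 6.2.** *Let $\bar\omega=(\bar P,\bar\pi)$ be any model. Let $\lambda$ be a finitely supported distribution over instances, each with at most $K$ types per stage. Put $K_0=0$ if all these instances have dynamics $\bar P$, and $K_0=SA$ otherwise. Then some distribution $p$ over experiments satisfies*
$$\mathbb E_{\theta\sim\lambda}\ell_\theta(\bar\pi)\le70H^2\sqrt{(K+K_0)\Delta},\qquad \Delta=\mathbb E_{\theta\sim\lambda}\mathbb E_{e\sim p}D^2\big(\mathbb P^{\theta,e},\mathbb P^{\bar\omega,e}\big).$$

*Proof.* Draw $\theta,\theta',\theta''$ independently from $\lambda$, and mark their components with the same primes. Let $(i',\mu')$ be a most profitable deterministic deviation from $\bar\pi$ in the game $(P',r')$. Set $e'_k=(i',\mu',k)$.

Let $p$ be the law of $e'_k$, where $k=0$ with probability $1/2$ and $k$ is otherwise uniform on $[H]$. Define
$$\Delta_k=\mathbb E\,D^2\big(\mathbb P^{\theta,e'_k},\mathbb P^{\bar\omega,e'_k}\big),\qquad \Sigma=H\sqrt{\Delta_0}+\sum_{h=1}^H\sqrt{\Delta_h}.$$
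Jensen's inequality gives $\Sigma\le2H\sqrt\Delta$.

*(i) Passing to the predicted dynamics.* For $k\in\{0,H\}$, let
$$t_k=\mathbb E\,\mathrm{TV}\big(\mathbb P^{(P',\bar\pi),e'_k},\mathbb P^{\bar\omega,e'_k}\big).$$
Coupling the two processes until their first disagreement gives
$$t_k\le\sum_{h<H}\mathbb E\,\mathrm{TV}\big(P'_h(\cdot|s_h,a_h),\bar P_h(\cdot|s_h,a_h)\big),$$
where the trajectory is drawn from $\mathbb P^{\bar\omega,e'_k}$.

For $k=0$, this trajectory is independent of $\theta'$. Lemma D.1(iii) then gives $t_0\le2H\sqrt{\Delta_0}$.

For $k=H$, the prefix $(x_h,a_h)$ has the same law under $e'_H$ as under $e'_h$. Apply Lemma D.2 to the variable $(s_h,a_h)$, which replaces $P'$ by the independent $P$, and then apply Lemma D.1(iii). This gives $t_H\le2\sqrt{K_0}\sum_h\sqrt{\Delta_h}$. The bound also holds when $K_0=0$, since then $t_H=0$.

Now draw a trajectory from $\mathbb P^{\bar\omega,e'_H}$ and set $z_h=(i',x_h,\mu'(x_h))$. The pair $(\theta',z_h)$ is independent of $(\theta,\theta'')$. Total rewards lie in $[-H,H]$, so identity (1) in the model $\bar\omega$ yields
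$$\mathbb E\,\mathrm{Gap}_{P',r'}(\bar\pi)\le\sum_h\mathbb E\,G^{\bar\omega}(z_h;r')+2H(t_0+t_H).$$
The triangle inequality gives $\mathbb E\,\mathrm{TV}(\mathbb P^{P',\bar\pi},\mathbb P^{\theta'})\le t_0+\sqrt{\Delta_0}$. Combining these bounds,
$$\mathbb E\,\ell_{\theta'}(\bar\pi)\le\sum_{h=1}^H\mathbb E\big[G^{\bar\omega}(z_h;r')-\kappa(\theta')\big]+7H\sqrt{K+K_0}\,\Sigma.\tag{3}$$

*(ii) Predicted gains are accurate for an independent instance.* Fix $h$, and write $z=z_h$ and $\delta_h=\sqrt{\Delta_h}+\sqrt{\Delta_{h-1}}$. Let $\|\cdot\|_2$ be the $L^2$ norm over all the randomness, and define
$$u(\theta,z)=\sup_{\tilde r\in\mathcal R}\big|G^\theta(z;\tilde r)-G^{\bar\omega}(z;\tilde r)\big|.$$

In a given model, the experiments $e'_{h-1}$, $e'_h$ and $e'_H$ induce the same law of $x_h$. The continuation from $x_h$ under $e'_h$ is the one that defines $Q$. Under $e'_{h-1}$ it is the one that defines $V$. Changing the model changes each of these values by at most $2H$ times the total variation between the continuations. Lemma D.1(iii) therefore gives
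$$\|u(\theta,z)\|_2=\|u(\theta'',z)\|_2\le4H\delta_h.\tag{4}$$

If $x_h$ has positive probability under $\mathbb P^{\theta,e'_h}$, it is $i'$-reachable in $\theta$, and so $G^\theta(z;r)\le\kappa(\theta)$. By Lemma D.1(ii), the opposite event has probability at most $\Delta_h$. Hence
$$\big\|(G^\theta(z;r)-\kappa(\theta))_+\big\|_2\le2H\delta_h.\tag{5}$$

*(iii) Transferring the bound to the exploiter's instance.* Inequality (3) involves $r'$, which is correlated with $z$. The model $\bar\omega$ may have exponentially many types, so we use the types of $\theta''$ instead. Define
$$g=G^{\theta''}(z;\cdot),\qquad f(\theta,g)=(g(r)-\kappa(\theta))_+ .$$
By the definition of $u$,
$$G^{\bar\omega}(z;r')-\kappa(\theta')\le f(\theta',g)+u(\theta'',z).\tag{6}$$

Conditionally on $\theta''$, the variable $g$ takes at most $K$ values, and $\theta$ is a copy of $\theta'$ independent of $(\theta',g)$. Lemma D.2 and Jensen's inequality give
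$$\mathbb E f(\theta',g)\le\sqrt K\,\|f(\theta,g)\|_2 .$$
Moreover,
$$f(\theta,g)\le(G^\theta(z;r)-\kappa(\theta))_++u(\theta,z)+u(\theta'',z).$$
By (4) and (5), $\|f(\theta,g)\|_2\le10H\delta_h$. The expectation of (6) is thus at most $14H\sqrt K\,\delta_h$.

Finally, $\sum_h\delta_h\le2\Sigma$. So the right side of (3) is at most $35H\sqrt{K+K_0}\,\Sigma$, and the claim follows from $\Sigma\le2H\sqrt\Delta$. ∎

### 6.3 Proof of Theorem 3.1

Let $C=70^2H^4(K+K_0)$. In (2), the minimizing player has finitely many pure strategies and the payoffs are bounded. By the minimax theorem, the minimum is attained, and it equals the supremum over finitely supported priors $\lambda$ of the minimum over $p$ of the $\lambda$-averaged payoff. Proposition 6.2 bounds this value by
$$\sup_{\Delta\ge0}\big(\sqrt{C\Delta}-\beta\Delta\big)=\frac{C}{4\beta}.$$

Evaluate (2) at the true instance, average over $t$, and apply Lemma 6.1. With $\beta=\sqrt{CT/(4L)}$,
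$$\mathbb E\,\ell_\theta(\hat\pi)\le\frac C{4\beta}+\frac{\beta L}T=\sqrt{\frac{CL}T}.$$
In case (a), take $K=SAM$, so that $K+K_0\le2SAM$. In case (b), $K_0=0$. Substituting $L$ gives both bounds. ∎

## 7 Conclusion and future directions

Learning an equilibrium from data does not require a faithful copy of the expert. It is enough to reproduce the expert's one-shot incentives, and a recovering expert reveals these when control is handed back to it. This extends rate-optimal MAIL from Markov equilibria to all finite-memory equilibrium outcomes.

Two quantitative questions remain open. Without restarts, the optimal dependence on memory lies between $M$ and $M^2$. Also, Theorem 3.1(a) scales with the number of joint actions, as does the size of a general memory update rule. Part (b) avoids this for structured classes with known dynamics, but we do not know whether it can be avoided in general.

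## Appendix A: Related Work

**Multi-Agent Imitation Learning.** Tang et al. (2024) separated matching an expert's value from matching its robustness to deviations. Freihaut et al. (2025a) gave an interactive $\varepsilon^{-8}$ guarantee, which Freihaut et al. (2025b) improved to $\varepsilon^{-2}$. Viano et al. (2026) treat linear games, and Bergerault et al. (2026) study offline exploitability. All of these works use Markov experts. Treating histories as states makes the tabular bounds exponential in $H$. Treating $(s,m)$ as the state is not possible, because $m$ is hidden.

**Automata in games.** The password construction is a version of the combination lock of Moore (1956). Freund et al. (1995) study learning to play against restricted automata when payoffs are available. Ganzfried and Sandholm (2015) observed that an optimal player can safely give back what an opponent's mistakes have conceded, which is the idea behind our refund.

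Kalai and Stanford (1988) approximate perfect equilibria by merging histories with close continuation payoffs. Theorem 3.5 is a reward-free learning version of that idea, organized like the state-identity tests of Angluin (1987) and Krishnamurthy et al. (2016). Cryptographic hardness of learning automata from random inputs is known (Daniely and Vardi, 2021). Theorem 3.4 needs a further argument, because the learner may output any equilibrium.

**Interactive decision making.** Handing control to an expert mid-episode is the data collection scheme of Ross and Bagnell (2014), who observe costs. Program (2) and its minimax analysis follow the Estimation-to-Decisions method of Foster et al. (2021). Lemma D.2 and the comparison with independent draws from a prior are standard in that literature; see also Russo and Van Roy (2016). The new step is Proposition 6.2, which decouples over the expert's incentive types and so avoids covering histories.

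## Appendix B: Proofs of the Lower bounds

### B.1 Proof of Theorem 3.2

**The experts are equilibria.** Suppose player 1 enters and makes $c$ typing mistakes against expert 2. Choosing $a=0$ gives a total of $-c$ in the short game and $0$ in the long game. Choosing $a\ne0$ gives at most $-c+(\eta/2)\mathbf 1\{c\ge1\}\le0$ in expectation. So quitting is optimal, and player 2 then has no influence. The profile is Nash both for $r_2=-r_1$ and for $r_2=0$.

In the long game, player 1 has no positive one-shot gain at any history. Each typing cost is refunded exactly. At the duel, the refund $c$ is at least $(\eta/2)\mathbf 1\{c\ge1\}$. Afterwards, player 1's actions are irrelevant.

With $r_2=0$, the long-game profile is therefore perfect. With $r_2=-r_1$, it is recovering, because the only $2$-reachable histories are the root and absorbed histories.

**Every output fails on a quarter of the games.** Fix a profile $\hat\pi$. We have $-\mathbf 1\{y_j\ne w_j\}=(w_jy_j-1)/2$, and the duel pays at most $3/4\le d/2$. So on every trajectory, player 1's total reward is at most $\langle w,\xi\rangle$, where
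$$\xi=\begin{cases}0&\text{after quitting,}\\(y-v)/2&\text{after a refund,}\\y/2&\text{otherwise.}\end{cases}$$
The vector $\mathbb E^{\hat\pi}\xi$ does not depend on $(w,\sigma)$. By the symmetry $w\mapsto-w$, player 1's value is nonpositive for at least half of the passwords.

Let $\hat b(w)$ be the mean duel action of $\hat\pi_2$ when player 1 enters and types $w$. With the better choice of $a\in\{\pm1\}$, this deviation earns $|\hat b(w)-\sigma\eta|/2$. For at least one sign $\sigma$, that is at least $\eta/2$. Hence $\mathrm{Gap}(\hat\pi)\ge\eta/2$ for at least a quarter of the pairs $(w,\sigma)$.

**Change of measure.** Let $\mathbb Q_{w,\sigma}$ be the law of the algorithm's transcript and output. Let $\mathbb Q_0$ be this law when expert 2 always plays a uniform sign in the duel. Let $N_w$ count the queries at duel histories with $y=w$. The experts differ only at those histories, so
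$$\mathrm{KL}(\mathbb Q_0\|\mathbb Q_{w,\sigma})=-\tfrac12\log(1-\eta^2)\,\mathbb E_0N_w\le\eta^2\,\mathbb E_0N_w.$$
Since $\sum_wN_w\le N$, Pinsker's and Jensen's inequalities bound the average total variation by $\sqrt{\eta^2N/2^{d+1}}$. This is at most $1/8$ when $N\le2^d/(32\eta^2)$.

In that case, some instance has gap at least $\eta/2$ with probability at least $1/4-1/8$. For $\eta=32\varepsilon$, its expected gap is at least $2\varepsilon$. A successful algorithm therefore needs $N>2^{d-15}/\varepsilon^2$.

For (a), use the short game with $d=H-2$. For (b), use the long game with $d=\lfloor\log_2M\rfloor$, padded with idle stages. ∎

### B.2 Proof of Theorem 3.4

We compress the long-game expert to polynomial memory by refunding a single random coordinate.

**The game.** Set $r_2=0$ and keep the entry stage. A typing mistake now costs $1/d$, and the duel pays $a(b-\sigma)/(2d)$. The refund is a single stage in which player 2 names a pair $(J,v)\in[d]\times\{\pm1\}$ and player 1 receives $\mathbf 1\{v\ne w_J\}$. At other stages, player 2's surplus actions are copies of $+1$.

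**The expert, described with coins.** Expert 1 is unchanged. Expert 2 plays $b=\sigma\mathbf 1\{y=w\}$. It stores the first mistyped index $j^*$, if there is one, and a register that it updates by reservoir sampling.

- After bit $j$, if $j\ne j^*$, it overwrites the register with $(j,y_j)$ with probability $1/c$. Here $c\in\{j-1,j\}$ counts the indices up to $j$ other than $j^*$.
- After the duel, if $j^*$ exists, it overwrites the register with $(j^*,-w_{j^*})$ with probability $1/d$.

At the refund stage it names the register's content. For every $y$, the named pair is $(J,y_J)$ with $J$ uniform on $[d]$.

**The profile is perfect.** Consider any history just before bit $j$. Whichever fixed bits are typed from then on, each index $l\ge j$ is named with probability $1/d$, which exactly offsets its typing cost. The expected refund from earlier indices is zero if no mistake has occurred, and otherwise does not depend on later bits. So player 1 is indifferent while typing, and also at entry.

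At the duel, every action is worth $0$ if $y=w$. Otherwise, the expected refund is at least $1/d$, while dueling pays at most $1/(2d)$.

**Making the memory deterministic.** After each typed bit and after the duel, insert stages in which actions have no effect. During these stages, the state reveals $d$ uniform strings $u_1,\dots,u_d\in\{0,1\}^d$ bit by bit, followed by a uniform $R\in\{0,\dots,q-1\}$. Take $q=\max\{1,j(j-1)\}$ after bit $j$, and $q=d$ after the duel.

A coin of bias $1/c$ is declared heads when
$$R+\sum_{l=1}^d2^{l-1}F(u_l)\equiv0\pmod c .$$
Since $c$ divides $q$, this event has probability exactly $1/c$ given all play before the block. So for every key the expert is perfect. Its memory update is deterministic, and $S,A,H,M$ are polynomial in $d$.

**The reduction.** Suppose an efficient learner exists, and set $\varepsilon=1/(4d)$. Given labeled strings, draw $(w,\sigma)$ uniformly and simulate the learner, using the strings as chance moves and the labels as values of $F$.

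Then simulate two further plays. In the first, player 1 enters, types $w$ and chooses $a=-\sigma$ against $\hat\pi_2$. In the second, both players follow $\hat\pi$. Let $X\in[-4,4]$ be player 1's reward in the first play minus its reward in the second.

With true labels, $\mathbb EX\le\mathbb E\,\mathrm{Gap}(\hat\pi)\le1/(4d)$.

With independent labels, each coin is within $2^{-d}$ in total variation of a Bernoulli$(1/c)$ variable, even given the visible chance moves. So up to negligible error, and until the learner types $w$, expert 2 answers $b=0$ and $(J,y_J)$, with a fresh uniform $J$ in each episode. These answers do not depend on $(w,\sigma)$. The learner therefore types $w$ with probability at most $\mathrm{poly}(d)2^{-d}$, and its output is independent of $(w,\sigma)$ up to negligible error.

For an independent output, the first play has mean reward $1/(2d)$. The second has mean at most $0$, since typing costs $1/2$ on average and neither the refund nor the duel pays more than $1/2$ on average. Thus $\mathbb EX\ge1/(2d)$ up to negligible error.

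Accepting with probability $(X+4)/8$ distinguishes the two cases with advantage $\Omega(1/d)$. This contradicts Assumption 3.1. ∎

## Appendix C: Omitted Proofs for the efficient algorithms

### C.1 Proof of Theorem 3.5

For a history $x$, let $\psi(x)$ be the vector of probabilities with which the expert's continuation from $x$ visits each $(h,s,a)$. Then $V_i^\theta(x;r)=\langle r_i,\psi(x)\rangle$, and $\psi(x)$ depends only on the stage, state and memory at $x$.

**Algorithm.** Set $\alpha=\varepsilon/(16H)$, $Z_1=\{(s_1)\}$, and $Z_h=\emptyset$ for $h>1$. For $h=1,\dots,H$ and each $x\in Z_h$, do the following.

1. Query the experts $N$ times at $x$, and let $\hat\pi_j(x)$ be player $j$'s empirical distribution. If $h=H$, skip the remaining steps.
2. Play each joint action $a$ at $x$ a total of $N$ times. For each distinct successor $y=(x,a,s')$ that is observed, estimate $\psi(y)$ from $N$ fresh expert continuations.
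3. For each such $y$ in turn, look for $x'\in Z_{h+1}$ ending in $s'$ with $\|\hat\psi(y)-\hat\psi(x')\|_1\le2\alpha$. If one exists, set $\hat\phi(x,a,s')=x'$. Otherwise add $y$ to $Z_{h+1}$ and set $\hat\phi(x,a,s')=y$.

Abort if some $|Z_h|$ exceeds $SM$. The output profile keeps an element of $Z_h$ as its memory, plays $\hat\pi_j$ there, and updates by $\hat\phi$. An unobserved successor leads to an absorbing memory state $\bot$, where play is uniform.

**Sample size.** An empirical distribution on $q$ points has $\ell_1$ error at most $\sqrt{q/N}+\sqrt{2\log(1/\delta')/N}$ with probability $1-\delta'$. The algorithm forms polynomially many estimates, each from samples drawn after its history was selected, and $n\le\log_2A$. So for $N=\widetilde O(H^2SA/\alpha^2)$, the following all hold with probability $1-\delta$:

- Every estimate satisfies $\|\hat\psi(y)-\psi(y)\|_1\le\alpha$.
- At every $x\in Z_h$, we have $\sum_j\|\hat\pi_j(x)-\pi_j^E(\cdot|x)\|_1\le\alpha/H$.
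- For every $(x,a)$, the unobserved successors have total probability at most $\alpha/H$.

On this event, two histories with the same state and expert memory never both enter $Z_h$. So each state has at most $M$ representatives, and the algorithm does not abort. It uses $O(HS^2AMN)$ rollouts.

**Nash gap.** Fix a player $i$. Let $W(x)=V_i^\theta(x;r)$ on representatives, and let $W=0$ at $\bot$ and after stage $H$. At memory $x\ne\bot$, suppose player $i$ plays $b$ and the others follow the output. Then
$$\big|\mathbb E[r_{i,h}+W(\text{next memory})]-Q_i^\theta(x,b;r)\big|\le7\alpha .$$
Indeed, the estimated action distributions contribute at most $\alpha$, merging contributes at most $4\alpha$, and unobserved successors contribute at most $2\alpha$. Likewise, when all players follow the output, the expectation is within $7\alpha$ of $W(x)$.

Representatives are feasible, so perfection gives $Q_i^\theta(x,b;r)\le W(x)$. Under any play, $\bot$ is reached with probability at most $\alpha$, and the reward collected afterwards lies in $[-H,H]$. Telescoping shows that every deviation earns at most $W(s_1)+8H\alpha$, while following the output earns at least $W(s_1)-8H\alpha$. The gap is at most $16H\alpha=\varepsilon$. ∎

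### C.2 Proof of Proposition 3.3

Let $Q_h^*(s)$ be the minimax payoff matrix at $(h,s)$, with value $V_h^*(s)$. By backward induction, a perfect expert plays a saddle point of $Q_h^*(s)$ at every feasible history ending in $(h,s)$.

We apply Theorem 3.3 of Jin et al. (2020) to the MDP whose actions are the joint actions. For $\zeta>0$, their polynomial-time procedure uses $\widetilde O(H^5S^3A/\zeta)$ episodes. With high probability, it returns a mixture of policies whose occupancy measure $\rho$ satisfies
$$d_h^\pi(s,a)\le2SAH\rho_h(s,a)$$
for the occupancy $d^\pi$ of every policy, every $a$, and every $(h,s)$ that some policy reaches with probability at least $\zeta$. Modifying $\pi$ to play $a$ at $(h,s)$ and averaging over $a$ gives $d_h^\pi(s)\le2SH\rho_h(s)$ at these states.

Run the mixture for $N$ more episodes. Record the experts' recommendations without executing them. Output each player's empirical distribution at each $(h,s)$, with arbitrary play at unvisited states.

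Given the visit count $N_h(s)$, a player's recommendations at $(h,s)$ are i.i.d. from an average of optimal strategies of $Q_h^*(s)$. This average is optimal by convexity. Let $\iota=\log(8SAH/\delta)$. By Hoeffding's inequality and a union bound over the opponent's actions, as in Babichenko et al. (2013), each empirical strategy concedes at most
$$2H\sqrt{\iota/\max\{N_h(s),1\}}$$
in its matrix game. A Chernoff bound gives $\max\{N_h(s),1\}\ge N\rho_h(s)/(8\iota)$. Both statements hold at all $(h,s)$ with high probability.

Take a Markov best response to one player's output, with occupancy $d_h$. Telescoping $V^*$ shows that it gains at most
$$\sum_{h,s}8H\iota\sqrt{\frac{SH\,d_h(s)}N}+2H^2S\zeta\le8\iota\sqrt{\frac{H^5S^2}N}+2H^2S\zeta$$
over the value of the game. The Nash gap is at most twice this. Choosing $\zeta=\varepsilon/(8H^2S)$ and $N=\widetilde O(H^5S^2/\varepsilon^2)$ completes the proof. ∎

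## Appendix D: Useful results

**Lemma D.1.** *Let $p$ and $q$ be distributions on a finite set.*

*(i) $\mathrm{TV}(p,q)^2\le D^2(p,q)\le\mathrm{KL}(p\|q)$.*

*(ii) $q(\{p=0\})\le D^2(p,q)$.*

*(iii) Suppose $p(x,y)=p_X(x)p(y|x)$ and $q(x,y)=q_X(x)q(y|x)$, with both kernels defined at every $x$. Then*
$$\mathbb E_{x\sim q_X}\mathrm{TV}\big(p(\cdot|x),q(\cdot|x)\big)^2\le4D^2(p,q).$$

*Proof.* Part (i) is standard. Part (ii) follows by restricting the sum defining $D^2$ to $\{p=0\}$.

For (iii), let $\tilde p(x,y)=q_X(x)p(y|x)$. By (i), the left side is at most $D^2(\tilde p,q)$. Also $D(\tilde p,p)=D(q_X,p_X)\le D(p,q)$ by data processing. The triangle inequality gives $D(\tilde p,q)\le2D(p,q)$. ∎

**Lemma D.2 (Decoupling).** *Let $(\theta',g)$ be jointly distributed, with $g$ taking at most $K$ values. Let $\theta$ have the law of $\theta'$ and be independent of $(\theta',g)$. For every $f\ge0$,*
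$$\mathbb Ef(\theta',g)\le\sqrt{K\,\mathbb Ef(\theta,g)^2}.$$

*Proof.* Two applications of the Cauchy–Schwarz inequality give
$$\sum_c\mathbb E\big[\mathbf 1\{g=c\}f(\theta',c)\big]\le\sum_c\sqrt{\Pr(g=c)\,\mathbb Ef(\theta,c)^2}\le\sqrt{K\,\mathbb Ef(\theta,g)^2}.\qquad∎$$
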